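\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{A One-Edge Proof of the Closed Form Solution of Graph Laplacian Estimation on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning edge weights from data is a basic task in graph signal processing, often posed as Gaussian likelihood maximization over graph Laplacians. Lu and Ortega showed that on a tree each optimal weight is the reciprocal of a regularized mean squared difference across its edge. We prove this by varying one weight at a time. The determinant in the likelihood is affine in that weight and vanishes when the edge is cut, so what remains is to minimize $ht-\log t$. The proof uses no convexity, matrix inverse, matrix derivative or matrix-tree theorem, and it never evaluates the determinant. The same observation proves the version with a self-loop and gives a short proof of the error bound for graphs with cycles.
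\end{abstract}

\section{Introduction}

In graph signal processing \cite{Shuman}, a weighted graph records which entries of a signal are expected to be similar. When only the edge set $\mathcal E$ is known, the weights must be learned from samples $x_1,\dots,x_N\in\mathbb R^n$. With $S=\frac1N\sum_i x_ix_i^T$ and $\alpha\ge0$, the estimator of Egilmez, Pavez and Ortega \cite{Egilmez} solves
\begin{equation}\label{eq:problem}
 \underset{L}{\text{minimize}}\quad -\log|L|_\dagger+\operatorname{tr}(LS)+\alpha\|L\|_{1,\mathrm{off}}
\end{equation}
over the combinatorial graph Laplacians (CGLs) with edge set $\mathcal E$. Here $|L|_\dagger$ is the product of the nonzero eigenvalues, and $\|L\|_{1,\mathrm{off}}=\sum_{s\ne t}|L_{st}|$. The main theorem of Lu and Ortega \cite{LuOrtega} solves \eqref{eq:problem} explicitly when $\mathcal E$ is a tree.

This note asks how little is needed to prove that theorem. Our answer is one row operation, together with the fact that removing an edge disconnects a tree. First, we obtain the closed form in this way, including uniqueness. Second, we recover the other two theorems of \cite{LuOrtega}, on self-loops and on graphs with cycles, by the same means. All three statements are due to Lu and Ortega, and the contribution here is their proofs.

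The proof in \cite{LuOrtega} establishes convexity, differentiates the log-determinant, and simplifies the gradient by inverting an augmented incidence matrix, which requires a rank lemma. Another route is the weighted matrix-tree theorem, which has been applied to this likelihood in \cite{PavezOrtega,Pavez,Truell}. On a tree it expresses the determinant as a single monomial, and the objective separates. This is the shortest derivation we know from existing results, but it leaves the one substantial step to a more general theorem. Closest to our argument is the coordinate minimization of Pavez and Ortega \cite[Theorem 2]{PavezOrtega}, who compute the best value of one weight from the matrix determinant lemma and the effective resistance of the edge. We take the same coordinate step, and observe that on a tree neither tool is needed. The ingredients are classical: affine dependence on an edge weight underlies deletion--contraction, and finding a factor of a determinant by making it vanish is the usual treatment of the Vandermonde determinant \cite{Krattenthaler}. The follow-up paper \cite{LuPavezOrtega} also treats the choice of the tree. We know it only through \cite{PavezOrtega,Pavez} and have not compared its proof with ours.

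Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} contains the proof and its consequences, and Section~\ref{sec:conclusion} concludes. The error bound is proved in the Appendix. None of the proofs relies on a cited result.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal E$ be a connected simple graph on $n\ge2$ nodes, with edges $(s_j,t_j)$ for $j=1,\dots,m$. Put $\xi_j=e_{s_j}-e_{t_j}$, where $e_s$ is a standard basis vector. The CGLs with edge set $\mathcal E$ are the matrices
\[
 L(u)=\sum_{j=1}^m u_j\xi_j\xi_j^T,\qquad u_1,\dots,u_m>0.
\]
Write $M(u)=L(u)+\one\one^T/n$ and $P(u)=\det M(u)$. The matrix $M(u)$ fixes $\one$ and agrees with $L(u)$ on $\one^\perp$. Hence $P(u)=|L(u)|_\dagger$ whenever $P(u)\neq0$, which by Lemma~\ref{lem} below holds for all $u>0$. The other two terms of \eqref{eq:problem} are linear in $u$, so the objective is
\begin{equation}\label{eq:J}
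 J(u)=-\log P(u)+\sum_{j=1}^m h_ju_j,\qquad
 h_j=\frac1N\sum_{i=1}^N\bigl(x_i(s_j)-x_i(t_j)\bigr)^2+2\alpha .
\end{equation}
This is also the objective $-\log\det M+\operatorname{tr}(LK)$ of \cite{LuOrtega}, where $K=S+\alpha(I-\one\one^T)+\one\one^T/n$, because $\xi_j^TK\xi_j=h_j$. We assume that every $h_j$ is positive. This is automatic for $\alpha>0$, and for $\alpha=0$ it just says that the closed form $1/h_j$ is defined.

\section{Weight Estimation on Acyclic Graphs}\label{sec:main}

We prove the main theorem in Sections~\ref{sec:one} and~\ref{sec:closed}, and then turn to line graphs and to graphs with cycles.

\subsection{The Determinant as a Function of One Weight}\label{sec:one}

\begin{lemma}\label{lem}
Let $u\ge0$.
\begin{enumerate}
\item[(i)] $P(u)>0$ if the edges of positive weight connect all nodes, and $P(u)=0$ otherwise.
\item[(ii)] For each $j$, $P(u)=a+bu_j$, where $a$ and $b$ depend only on the other weights.
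\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\begin{equation}\label{eq:form}
 x^TM(u)x=\sum_j u_j\bigl(x(s_j)-x(t_j)\bigr)^2+(\one^Tx)^2/n\ \ge\ 0 .
\end{equation}
Equality holds exactly when $x$ has sum zero and is constant on each component formed by the positive edges. A nonzero such $x$ exists exactly when there are at least two components.

(ii) The weight $u_j$ occurs only in rows $s_j$ and $t_j$ of $M(u)$, as $u_j\xi_j^T$ and $-u_j\xi_j^T$. Adding the first of these rows to the second leaves $u_j$ in a single row, and a determinant is linear in each row.
\end{proof}

\subsection{Closed Form Solution}\label{sec:closed}

Let $\mathcal E$ be a tree, take any $u>0$, and vary one weight $u_j$. Setting $u_j=0$ disconnects the tree, so Lemma~\ref{lem} gives $P(u)=bu_j$ with $b>0$. Therefore
\begin{equation}\label{eq:one}
 J(u)=h_ju_j-\log u_j+(\text{terms not involving }u_j).
\end{equation}
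The function $h_jt-\log t$ has its unique minimum on $t>0$ at $t=1/h_j$. So, whatever the other weights are, resetting $u_j$ to $1/h_j$ strictly lowers $J$ unless $u_j$ already has that value. Resetting the weights in turn carries every $u>0$ to $\hat u=(1/h_1,\dots,1/h_m)$. Hence $J(\hat u)<J(u)$ for all $u\ne\hat u$, and the proof of the main theorem is complete.

\begin{theorem}[{\cite[Theorem 1]{LuOrtega}}]\label{thm:main}
If $\mathcal E$ is a tree, then \eqref{eq:problem} has a unique solution, whose weights are
\begin{equation}\label{eq:closed}
 \hat u_j=\left[\frac1N\sum_{i=1}^N\bigl(x_i(s_j)-x_i(t_j)\bigr)^2+2\alpha\right]^{-1}.
\end{equation}
\end{theorem}

The assumption $h_j>0$ cannot be dropped: if $h_j=0$, then \eqref{eq:one} is unbounded below. Also, \eqref{eq:one} used only that removing edge $j$ disconnects the graph. Thus a bridge of \emph{any} connected topology has optimal weight $1/h_j$. On a tree, one could instead derive \eqref{eq:one} by taking determinants in the incidence factorization of \cite{LuOrtega}, as in the tree case of the Cauchy--Binet proof of the matrix-tree theorem. That variant needs the factors to be square, and so does not extend directly to bridges.

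Now give node $k$ of the tree a self-loop of weight $v>0$. The generalized Laplacian is $L(u)+ve_ke_k^T$, and \eqref{eq:problem} becomes the minimization of
\[
 -\log\det\bigl(L(u)+ve_ke_k^T\bigr)+\sum_jh_ju_j+S_{kk}v .
\]
The last term of the quadratic form \eqref{eq:form} is now $v\,x(k)^2$, so the determinant is positive when all weights are. It vanishes at $v=0$, by taking $x=\one$. It vanishes at $u_j=0$, by taking $x$ to be the indicator of the component that misses $k$. It is affine in $u_j$ by the same row operation, and affine in $v$ because $v$ occurs in one entry. So \eqref{eq:one} holds for every weight, with $S_{kk}$ in the role of $h_j$ for the loop, and resetting the weights in turn proves the following.

\begin{theorem}[{\cite[Theorem 2]{LuOrtega}}]
Let $\mathcal E$ be a tree with one self-loop, at a node $k$ with $S_{kk}>0$. The optimal generalized Laplacian is unique. Its edge weights are \eqref{eq:closed}, and its loop weight is $\bigl[\frac1N\sum_i x_i(k)^2\bigr]^{-1}$.
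\end{theorem}

\subsection{Case Study: Symmetric Line Graphs}

On a tree, \eqref{eq:one} shows that $J(u)-\sum_j(h_ju_j-\log u_j)$ depends on none of the weights. This also settles problems with tied weights. Take the line graph with edges $(j,j+1)$ under the mirror symmetry $u_j=u_{n-j}$, as in \cite{LuOrtega}. A mirrored pair with common weight $t$ contributes $(h_j+h_{n-j})t-2\log t$ to $J$, so its optimal weight is $2/(h_j+h_{n-j})$. The same formula covers the middle edge, if there is one.

\subsection{Error Bound for Graphs with Cycles}

For a general connected $\mathcal E$, some optimal weights may vanish. We therefore minimize over $u\ge0$, with $J=+\infty$ where $P=0$. A minimizer $u^*$ exists, since $e^{-J}=P(u)e^{-\sum_j h_ju_j}$ is continuous on $u\ge0$, is positive somewhere, and tends to zero at infinity. By Lemma~\ref{lem}(i), the positive edges of $u^*$ contain a spanning tree. Following the appendix of \cite{LuOrtega}, we number the edges so that this tree consists of edges $1,\dots,n-1$.

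\begin{theorem}[{\cite[Theorem 3]{LuOrtega}}]\label{thm:bound}
Let $\hat u$ be given by \eqref{eq:closed}. Put $r_j=u_j^*/\hat u_j$ if $u_j^*>0$, and $r_j=1$ otherwise. Then
\[
 0\le J(\hat u)-J(u^*)\le\sum_{j=n}^m\Bigl(1-\frac{u_j^*}{\hat u_j}\Bigr)+(m-n+1)\log\frac{\max_j r_j}{\min_j r_j}.
\]
\end{theorem}

The Appendix derives this from Lemma~\ref{lem}, without the block determinant identities used in \cite{LuOrtega}.

\section{Conclusion}\label{sec:conclusion}

The closed form for Laplacian estimation on a tree follows from looking at a single edge. The determinant is affine in its weight and vanishes at zero, so the logarithm splits off a scalar problem whose solution does not depend on the other weights. The same affine dependence handles a self-loop, tied weights, and the error of the formula on graphs with cycles.

\section{Appendix}

We prove Theorem~\ref{thm:bound}. The lower bound is the optimality of $u^*$.

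In Lemma~\ref{lem}(ii) we have $a,b\ge0$, because $a+bu_j\ge0$ for every $u_j\ge0$. Hence $P$ is nondecreasing in each weight, and multiplying one weight by $\lambda\ge1$ multiplies $P$ by at most $\lambda$. Also $P(\beta u)=\beta^{n-1}P(u)$ for $\beta>0$, since $P(u)$ is the determinant of $L(u)$ restricted to $\one^\perp$.

Take $\beta=\min_j r_j>0$. Since $u_j^*\le r_j\hat u_j$ and $r_j/\beta\ge1$, these three facts give
\[
 P(u^*)\le P(r_1\hat u_1,\dots,r_m\hat u_m)\le P(\beta\hat u)\prod_{j=1}^m\frac{r_j}{\beta}
 =P(\hat u)\,\beta^{-(m-n+1)}\prod_{j=1}^m r_j .
\]
Substituting this and $h_j=1/\hat u_j$ into \eqref{eq:J}, we get
\[
 J(\hat u)-J(u^*)\le\sum_{j=1}^m\Bigl(1-\frac{u_j^*}{\hat u_j}+\log r_j\Bigr)-(m-n+1)\log\beta .
\]
For $j\le n-1$ we have $u_j^*>0$, so the summand equals $1-r_j+\log r_j\le0$. Dropping these terms gives the sharper bound stated in the appendix of \cite{LuOrtega}. Using $r_j\le\max_i r_i$ in the remaining $m-n+1$ terms then gives Theorem~\ref{thm:bound}. \qed

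\end{document}
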